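# Symmetry Restoration, Spectral Statistics, and the Plateau

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a symmetry is spontaneously broken, the spectra of its different irreducible representations are correlated, and tunneling between vacua drives them apart. Winer and Swingle predicted the effect on the ramp of the spectral form factor and left the scale of the level spacing open. We treat that scale for Gaussian tunneling on an order parameter space of fixed finite dimension. For any symmetry breaking pattern and any single-vacuum spectrum with a locally flat density, we prove that the sectors on which tunneling acts acquire GOE, GUE or GSE statistics once the ratio of tunneling rate to level spacing diverges, however slowly. Sectors that are neither equivalent nor related by time reversal become independent. For a deterministic single-vacuum spectrum, the divergence is also necessary. At finite ratio we compute the form factor exactly, through the Heisenberg time and into the plateau, for every finite group with a GUE vacuum Hamiltonian and all-to-all complex tunneling. The formula shows that symmetry breaking can push the form factor below its unbroken value.

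## 1 Introduction

This paper concerns the individual energy levels of a finite quantum system with spontaneous symmetry breaking (SSB). Without tunneling every vacuum has the same spectrum, so blocks of the Hamiltonian belonging to different irreducible representations (irreps) share their levels. For an unbroken symmetry one expects the blocks to behave as independent random matrices. We ask when, and how, tunneling turns the first situation into the second.

Winer and Swingle [1] introduced random matrix models for this question and used the golden rule to compute their spectral form factor (SFF) well before the Heisenberg time. They found that the ramp is multiplied by $\operatorname{tr}e^{-T\,\mathrm{Trans}}$, where the transfer matrix $\mathrm{Trans}$ describes the relaxation of the order parameter. They expected the unbroken behavior to return if this relaxation is fast compared with the Heisenberg time, and they listed the plateau as an open problem.

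The basic model is
$$H_{\rm sys}=I\otimes H_0+\epsilon^2K\otimes I+\epsilon\sum_aL_a\otimes H_a.\tag{1}$$
The first factor carries the order parameter and a representation of the group $\mathsf G$, which commutes with the Hermitian matrices $K$ and $L_a$. The $N\times N$ matrix $H_0$ is the Hamiltonian of one vacuum, and the $H_a$ are independent Gaussian matrices with entries of variance $1/N$. The tunneling rate is of order $\epsilon^2$ and the level spacing is of order $1/N$. Their ratio is measured by
$$n=N\epsilon^2.$$

Throughout, the tunneling is Gaussian and the first factor has fixed finite dimension. We prove three results.

- **Restoration (Theorem 2).** Let $n\to\infty$, at any rate, and let the density of states of $H_0$ be flat on the scale of the tunneling rate. Every sector on which tunneling acts then has Wigner–Dyson statistics. Sectors that are neither equivalent nor related by time reversal are independent. No chaos is assumed of $H_0$. For deterministic $H_0$ the conclusion fails whenever $n$ stays bounded.
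- **The plateau (Theorem 1).** For fixed $n$, any finite group, a GUE matrix $H_0$ and all-to-all complex tunneling, the SFF is an explicit finite sum of residues at all times on the Heisenberg scale.
- **The ramp (Theorem 6).** When $n\to\infty$ and the density is flat, the transfer matrix governs the fluctuations caused by the tunneling amplitudes. It contains a level shift that is absent from [1].

Earlier work covers several neighboring cases. A one-dimensional sector of (1) is Dyson's Brownian motion [3], whose relaxation to universal statistics is proved in [4,5], in the latter for $n\ge N^\delta$. Correlations between two such sectors are the parametric correlations of [11]; see [12,13] for symmetric systems. A higher-dimensional sector need not contain any Gaussian component of full rank, so these results do not apply to it. Stone, Yang and Yin [6] located the onset of GUE statistics, up to factors $N^{\pm\delta}$, for independent Wigner blocks with a deterministic coupling. At fixed coupling, mesoscopic fluctuations of Kronecker matrices are treated in [7], and bulk universality for polynomials in Wigner matrices is proved in [8].

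We use the theorem of Bourgade and Huang [9] that loop equations characterize the sine processes. As in [8], we derive those equations from equidistribution of eigenvectors. The main task is to prove equidistribution when an eigenvector is spread over only about $n$ unperturbed levels. The self-improving bound for traceless observables that we use follows an idea of [10]. The exact solution combines the contour method of [14,15], in the nested form of [16], with the ratio formula of [17].

Section 2 solves the all-to-all model. Section 3 defines the general model and states the restoration theorem, whose main part is proved in Sections 4 and 5. Section 6 treats the ramp.

## 2 Discrete SSB With All-to-All Tunneling

We begin with the case that can be solved exactly. Let a finite group $\mathsf G$ act on a finite set $\Phi$ of vacua. Let the irrep $R$, of dimension $d_R$, occur $q_R$ times in $\mathbb C^\Phi$.

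Take $H_0$ from the GUE with limiting spectrum $[-2,2]$, fix $|E|<2$, and put
$$\rho_E=\frac{\sqrt{4-E^2}}{2\pi},\qquad b=\frac{E}{4\pi\rho_E},\qquad D=2\pi N\rho_E(H_0-E).$$
In these units a single vacuum has Heisenberg time $1$.

Let $H=I\otimes D+V$, where $V$ is independent of $D$ and has density proportional to $e^{-\operatorname{Tr}V^2/2s}$ on the $\mathsf G$-invariant Hermitian operators. The fixed number $s>0$ is proportional to $n$. For $\Phi=\mathsf G$ this is the model of [1] with all jumps equally strong. By Schur's lemma, $H$ consists of $d_R$ copies of each block
$$H_R=I_{q_R}\otimes D+V_R,\tag{2}$$
where the $V_R$ are independent GUE matrices with entries of variance $s_R=s/d_R$.

### 2.1 The SFF at All Times

Given two irreps that occur and a time $\tau>0$, write $q=q_R$, $q'=q_{R'}$, $h=s_R\tau$ and $h'=s_{R'}\tau$. For an integer $k\ge0$ define
$$Z_k(\zeta)=\lim\sum_J\frac{\prod_{i\in J}x_i^{q'}e^{(x_i-\zeta)/2}\ \prod_{j\notin J}(\zeta-x_j)^qe^{-x_j/2}}{\zeta^{qq'}\prod_{i\in J,\,j\notin J}(x_i-x_j)}.\tag{3}$$
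The sum runs over the $q$-element subsets $J\subset\{1,\dots,q+q'\}$ with exactly $k$ elements larger than $q$. The limit sends $x_1,\dots,x_q$ to $\zeta-h$ and the other variables to $h'$.

The limit exists because the sum is symmetric within each group of variables, so its simple poles there cancel. The result is $e^{-k\zeta}$ times a rational function with poles only at $0$ and $h+h'$. Counting degrees shows that this rational function is $O(\zeta^{-2k^2})$ at infinity. It vanishes for $k>\min(q,q')$.

**Theorem 1.** *In the model (2), let $f(\lambda)=\int\hat f(t)e^{it\lambda}dt$ with $\hat f\in C_c^\infty(0,\infty)$. Then*
$$\lim_{N\to\infty}\mathbb E\Big[\operatorname{Tr}f(H_R)\,\overline{\operatorname{Tr}f(H_{R'})}\Big]=\int|\hat f(\tau)|^2\,\mathrm{SFF}_{RR'}(\tau)\,d\tau,$$
*where, with a contour enclosing all poles,*
$$\mathrm{SFF}_{RR'}(\tau)=\delta_{RR'}\tau+\frac{e^{ib(qh-q'h')-(h+h')\tau/2}}{hh'}\sum_{0\le k\le\tau}\oint\frac{d\zeta}{2\pi i}\,e^{\tau\zeta}\Big(1-\frac{\delta_{RR'}h^2}{(\zeta-h)^2}\Big)Z_k(\zeta).\tag{4}$$

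The SFF of the whole system is $\sum_{R,R'}d_Rd_{R'}\mathrm{SFF}_{RR'}$. Independent GUE blocks would give $\sum_Rd_R^2\min(\tau,q_R)$.

*Proof.* We first average over $V$. Suppose for a moment that the unperturbed block has distinct eigenvalues $a=(a_j)$, and let $\mathrm{Van}$ be the Vandermonde determinant. By the Harish-Chandra–Itzykson–Zuber formula, a symmetric function $F$ of the perturbed eigenvalues has mean
$$\mathrm{Van}(a)^{-1}\,\mathbb E\big[(\mathrm{Van}\cdot F)(a+\sqrt{s_R}\,\gamma)\big],$$
where $\gamma$ is a standard Gaussian vector. Since $\mathrm{Van}$ is harmonic, shifting $\gamma$ gives
$$\mathbb E\operatorname{Tr}e^{itH_R}=\mathcal D_t1,\qquad\mathbb E\big[\operatorname{Tr}e^{itH_R}\operatorname{Tr}e^{-it'H_R}\big]=\mathcal D_{-t'}\mathcal D_t1.$$
Here, with $\mathbf e_j$ the coordinate vectors,
$$\mathcal D_tF(a)=e^{-s_Rt^2/2}\sum_je^{ita_j}\frac{(\mathrm{Van}\cdot F)(a+is_Rt\,\mathbf e_j)}{\mathrm{Van}(a)}.$$

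Write each sum as a sum of residues, and then let the eigenvalues merge. With $\chi(x)=\det(x-D)$, $h=s_Rt$, $h'=s_{R'}t'$ and $\zeta=i(u-v)$, the average of $\operatorname{Tr}e^{itH_R}\operatorname{Tr}e^{-it'H_{R'}}$ over $V$ is
$$\frac{e^{-(ht+h't')/2}}{hh'}\oint\frac{du}{2\pi i}\oint\frac{dv}{2\pi i}\,e^{itu-it'v}\,\frac{\chi(u+ih)^q\chi(v-ih')^{q'}}{\chi(u)^q\chi(v)^{q'}}\Big(1-\frac{\delta_{RR'}hh'}{(\zeta-h)(\zeta-h')}\Big).\tag{5}$$
The $v$ contour is a rectangle around the spectrum with sides $\operatorname{Im}v=\pm1$. The $u$ contour is a rectangle with sides $\operatorname{Im}u=\pm C$, enclosing the first at a distance greater than $h+h'$.

Integrate (5) against $\hat f(t)\overline{\hat f(t')}$. Integration by parts in $t$ and $t'$ gives rapid decay in $\operatorname{Re}u$ and $\operatorname{Re}v$, so the rectangles can be opened into pairs of horizontal lines. Appendix B shows that, for every $p$ and $C'$,
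$$\sup\big\{\mathbb E|\chi(x)/\chi(y)|^{2p}:\ N\ge1,\ |x-y|\le C',\ |\operatorname{Im}y|\ge1\big\}<\infty.\tag{6}$$
By Cauchy's estimates, the decay is therefore uniform in $N$ after averaging over $D$. We may take the limit under the integrals.

The required limit is the ratio formula of Strahov and Fyodorov [17]:
$$\mathbb E\prod_i\frac{\chi(x_i)}{\chi(y_i)}\longrightarrow e^{b\sum_i(x_i-y_i)}\,\frac{\det\big[e^{-i\,\mathrm{sgn}(\operatorname{Im}y_j)(x_i-y_j)/2}/(x_i-y_j)\big]}{\det[1/(x_i-y_j)]}.\tag{7}$$
By (6) and Vitali's theorem, it extends to coinciding arguments. Its first factor gives the phase in (4).

If $u$ and $v$ lie on the same side of the real axis, the ratio of determinants is independent of $u$ and $v$. If $\operatorname{Im}u<0<\operatorname{Im}v$, Laplace expansion and Cauchy's determinant formula turn it into $\sum_kZ_k(\zeta)$. If $\operatorname{Im}v<0<\operatorname{Im}u$, we get the same sum with the signs in the exponentials of (3) reversed.

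Apart from $e^{itu-it'v}$, the integrand now depends on $u$ and $v$ only through $\zeta$. Integrating over $\operatorname{Re}v$ at fixed $\zeta$ gives a factor $2\pi$ and sets $t=t'=\tau$. Each remaining term is $e^{(\tau\pm k)\zeta}$ times a rational function. This function is $O(\zeta^{-2})$, up to a constant when $k=0$. The constant contributes nothing because $\hat f$ vanishes near zero, and the rest converges absolutely.

There are three cases.

- If $\operatorname{Im}u>0$, the $\zeta$ line lies to the left of all poles and the exponentials are $e^{(\tau+k)\zeta}$. These terms vanish.
- If $\operatorname{Im}u<0<\operatorname{Im}v$, the line lies to the right of all poles. The terms with $k>\tau$ vanish, and the others give the sum in (4).
- If both points lie below the axis, only the double pole at $\zeta=h$ contributes. It gives $\delta_{RR'}\tau$. ∎

### 2.2 Short and Long Times

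For $R=R'$, put $\zeta=h(1+y)$. The two extreme terms of (3) are
$$Z_0=e^{-qh}(1-y^{-2})^{-q^2},\qquad Z_q=e^{-qhy}(1-y^2)^{-q^2}.$$
Only $Z_0$ enters before the single-vacuum Heisenberg time. Expanding it in powers of $y^{-2}$ gives
$$\mathrm{SFF}_{RR}(\tau)=\tau\Big[1+(q^2-1)\,e^{-qs_R\tau}\;{}_1F_2\big(q^2;\tfrac32,2;\tfrac14s_R^2\tau^4\big)\Big],\qquad\tau\le1.\tag{8}$$
Replacing the hypergeometric function by $1$ gives the enhancement predicted in [1]. For $R\ne R'$, formula (4) behaves as $qq'\tau$ at small $\tau$, so the blocks are correlated at every finite $s$.

For $\tau\ge\min(q,q')$ all the $Z_k$ enter. Their sum comes from a function symmetric in all the $x_i$, so it has no pole at $\zeta=h+h'$. When $R=R'$ and $k<q$, counting powers in (3) shows that $Z_k$ vanishes at $\zeta=h$ to order at least $2(q-k)^2$. The pole at $h$ thus contributes $q-\tau$. Evaluating the remaining residue at zero gives
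$$\mathrm{SFF}_{RR'}(\tau)=\delta_{RR'}q+e^{ib(qh-q'h')}\sum_{k\le\min(q,q')}P_k\,e^{-h(\tau+q-2k)/2-h'(\tau+q'-2k)/2},\tag{9}$$
where the $P_k$ are rational in $\tau,h,h'$. Since $h$ and $h'$ are proportional to $\tau$, the plateau is approached at a Gaussian rate.

The first case with no Abelian counterpart is $R=R'$ with $q=2$. There (3) gives
$$Z_0+Z_1+Z_2=\frac{(y^4e^{-h}-e^{-hy})^2-y^2(y-1)^2(hy+2y+2)^2e^{-h-hy}}{(y^2-1)^4}.$$
As a check, let $s_R\to0$ with $s_R\tau^2$ fixed. Then (4) tends to $2+2(1-2s_R\tau^2)e^{-s_R\tau^2}$, the form factor of doublets split by $2\times2$ GUE matrices.

Now take $\Phi=\mathsf G=S_3$, $\tau=2$ and $s\to\infty$. Every term of the sum in (9) is exponentially small except the one with $k=q=q'=2$. For it $h=s$, and it equals
$$-\frac1s\operatorname*{Res}_{y=-1}\frac1{y^2(1-y^2)^3}=-\frac{15}{16s}.$$
The SFF of the whole system is therefore
$$10-\frac{15}{4s}+O(e^{-s}),$$
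while the unbroken value is $10$. The enhancement found in [1] thus becomes a suppression at this time. The coefficient agrees with the heuristic late-time formula of [2,18].

## 3 General SSB

We now allow arbitrary Gaussian tunneling, an arbitrary single-vacuum spectrum, and an unbroken subgroup that acts on the internal states.

### 3.1 The Model

A multiplet of the single-vacuum Hamiltonian carries an irrep $r$ of the unbroken subgroup. Its images in all the vacua span the induced representation $\mathcal V_r$. For a compact Lie group we keep the part of $\mathcal V_r$ belonging to any finite set of irreps of $\mathsf G$.

Accordingly, we fix the following *data*:

- an orthogonal decomposition $\mathbb C^d=\bigoplus_r\mathcal V_r$, with projections $\Pi_r$;
- a Hermitian matrix $K$ commuting with the $\Pi_r$;
- finitely many Hermitian matrices $L_a$, with signs $\theta_a=\pm1$.

Along a sequence of models we vary an integer $N$, a number $n>0$, and deterministic levels $e_x\in\mathbb R$ with types $r(x)$, for $x=1,\dots,N$. The Hilbert space is $\mathcal H=\bigoplus_x\mathcal V_{r(x)}\subset\mathbb C^d\otimes\mathbb C^N$, with projection $P$.

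Let $W_a$ be independent centered Gaussian Hermitian matrices with
$$\mathbb E\,(W_a)_{xy}(W_a)_{y'x'}=n^{-1}\big(\delta_{xx'}\delta_{yy'}+\theta_a\delta_{xy'}\delta_{yx'}\big).\tag{10}$$
Thus $W_a^T=\theta_aW_a$. A GUE coupling is obtained by listing $L_a/\sqrt2$ twice, once with each sign. The Hamiltonian on $\mathcal H$ is
$$H=D+K+V=P\Big(I\otimes\operatorname{diag}(e_x)+K\otimes I+\sum_aL_a\otimes W_a\Big)P.\tag{11}$$

The unit of energy is now the tunneling rate. Our only assumption on the levels is that their density is flat in this unit. There are constants $\kappa_r\in\mathbb R$ and $\rho_r>0$ such that
$$\frac1n\sum_{r(x)=r}\frac1{e_x-z}\longrightarrow\kappa_r+i\pi\rho_r\qquad\text{for all $r$ and all $z$ with }\operatorname{Im}z>0.\tag{A}$$
We write $\kappa=\sum_r\kappa_r\Pi_r$, $\rho=\sum_r\rho_r\Pi_r$ and $m=\kappa+i\pi\rho$.

### 3.2 Sectors and Their Statistics

A *sector* is a minimal nonzero subspace of $\mathbb C^d$ invariant under all the $\Pi_r$, $K$ and $L_a$. It defines a block of $H$ that is again of the form (11). If these matrices generate the commutant of $\mathsf G$, so that there is no accidental symmetry, the sectors are the irrep blocks.

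Two sectors are *equivalent* if their data are unitarily equivalent. A sector is *active* if some $L_a$ is nonzero on it. The spectrum of an inactive sector is a shifted copy of the levels of one type.

The *conjugate* of a sector has data $(\Pi_r^T,K^T,\theta_aL_a^T)$, and its block is the transposed block. If it is inequivalent to the sector, set $\varepsilon=0$. Otherwise a unitary $U$ carries the conjugate data to the original data, and Schur's lemma gives $U^T=\varepsilon U$ with $\varepsilon=\pm1$. Set
$$(\beta,\nu)=(1,1),\ (2,1),\ (4,2)\qquad\text{for }\varepsilon=1,\ 0,\ -1.$$
In the last case the eigenvalues come in Kramers pairs.

Let $\varrho$ be the trace of $\rho$ on the sector, and let $\Lambda=\pi n\varrho/\nu$. The point process $\Xi$ of the sector consists of its eigenvalues multiplied by $\Lambda$, with each Kramers pair counted once. We write $\mathrm{Sine}_\beta$ for the bulk process of the GOE, GUE or GSE, with intensity $1/\pi$.

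**Theorem 2.** *Fix the data of the model (11).*

*(a) Suppose that $n\to\infty$ and that (A) holds. Take active sectors $1,\dots,k$, none of which is equivalent to another or to the conjugate of another. Then $(\Xi_1,\dots,\Xi_k)$ converges in law, for the vague topology, to independent processes $\mathrm{Sine}_{\beta_1},\dots,\mathrm{Sine}_{\beta_k}$.*

*(b) Suppose that $n$ stays bounded. Then, for any deterministic levels and any constants $\rho_r>0$, no $\Xi_j$ converges to $\mathrm{Sine}_{\beta_j}$.*

Here are three examples.

- **The models of [1].** Take GUE matrices $H_0$ and $H_a$ in (1), and fix $|E|<2$. In the eigenbasis of $H_0$, the matrix $(H_{\rm sys}-E)/\epsilon^2$ has the form (11). If $\epsilon\to0$ and $N\epsilon^2\to\infty$, then (A) holds in probability by the local semicircle law [19]. Conditioning on $H_0$, we see that inequivalent active sectors converge to $\mathrm{Sine}_2$ processes independent of each other and of $H_0$.
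- **Broken time reversal.** Take diagonal blocks $H_0$ and $H_0^T$, joined by a complex symmetric Gaussian matrix. Diagonalizing $H_0$ preserves the law of the coupling and gives $L_1=\sigma_x$, $L_2=\sigma_y$ with $\theta_1=\theta_2=1$. Here $U=\sigma_x$, so part (a) gives GOE statistics.
- **Fully broken $SU(2)$.** Let the $L_a$ be the spin-$j$ generators, with $\theta_a=-1$. Part (a) gives independent processes for $j>0$, of GOE type for integer $j$ and GSE type for half-integer $j$.

*Proof of (b).* Fix a nonzero real $\psi\in C_c^\infty(\mathbb R)$, and let $Y_\ell=\sum_{\xi\in\Xi_j}\psi(\xi/\ell)^2$. By the Hoffman–Wielandt inequality, $\sqrt{Y_\ell}$ is a Lipschitz function of the underlying standard Gaussians with constant $C\sqrt n/\ell$. The Poincaré inequality gives $\operatorname{Var}\sqrt{\ell Y_\ell}\le C/\ell$, and by Fatou's lemma this bound holds for any limit process.

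For $\mathrm{Sine}_\beta$, however, $Y_\ell-\frac\ell\pi\int\psi^2$ converges to a nondegenerate Gaussian as $\ell\to\infty$ [20]. So does $\sqrt{\ell Y_\ell}$ after centering, which contradicts the bound. ∎

## 4 The Transfer Matrix and the Eigenstates

From now on $n\to\infty$ and (A) holds. Constants may depend on the data, on $m$ and on test functions, but not on $N$ or $n$.

### 4.1 Quick Review of Gaussian Calculus

Let $\mathcal B$ be the algebra of $d\times d$ matrices commuting with the $\Pi_r$. Let $\mathcal A\subset\mathcal B$ consist of those that also commute with $K$ and the $L_a$.

A *test function* is a bounded continuous map $B:\mathbb R\to\mathcal B$. It acts on the $x$th summand of $\mathcal H$ as $B(e_x)$. We call it *decaying* if $B(e)=O(1/|e|)$. Compressing a general matrix-valued function by $P$ replaces it by its part in $\mathcal B$, and we make this replacement tacitly.

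We use $\operatorname{Tr}$ on $\mathcal H$ and $\operatorname{tr}$ on spaces of fixed dimension. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Hilbert–Schmidt norms. Put
$$\langle X\rangle=\frac1n\sum_xX_{xx}\in\mathcal B,\qquad\mathcal SY=\sum_{a,r}\Pi_rL_aYL_a\Pi_r,\qquad G(z)=(H-z)^{-1},\qquad g=\langle G\rangle.$$
Then $\|G\|_2^2=n\operatorname{tr}\operatorname{Im}g/\operatorname{Im}z$.

By (A), the measures $n^{-1}\sum_{r(x)=r}\delta_{e_x}$ converge vaguely to $\rho_r\,de$, and so do their integrals of $(1+e^2)^{-1}$. Hence $\langle B\rangle\to\rho\int B\,de$ whenever $B(e)=O(e^{-2})$.

Write $V=\sum_\alpha\gamma_\alpha V_\alpha$ with independent standard real Gaussians $\gamma_\alpha$. Let $E_\mu$ run over matrix units. The covariance (10) gives
$$\sum_\alpha V_\alpha XV_\alpha=\mathcal S\langle X\rangle+\frac1n\mathcal S'X,\qquad\mathcal S'X=\sum_{a,\mu}\theta_aPL_aE_\mu X^TE_\mu L_aP,\tag{12}$$
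$$\sum_\alpha|\operatorname{Tr}V_\alpha X|^2\le\frac Cn\|X\|_2^2,\qquad\sum_\alpha\|XV_\alpha Y\|_2^2\le\frac Cn\|X\|_2^2\|Y\|_2^2.\tag{13}$$
The second bound is the first applied to each entry. For operators $X$ and $Y$ on the blocks of sectors $j$ and $k$, it also gives
$$\sum_\alpha\operatorname{Tr}(V_\alpha X)\operatorname{Tr}(V_\alpha Y)=\frac1n\sum_{a,\mu}\operatorname{Tr}\big(XE_\mu L_a^{(k)}YE_\mu^*L_a^{(j)}\big)+\text{conjugate term}.\tag{14}$$
Here the $E_\mu$ are rectangular. The conjugate term is the same expression with $k$ replaced by its conjugate sector and $Y$ by $Y^T$.

For a smooth vector field $u(\gamma)$, let $\delta(u)=\sum_\alpha(\gamma_\alpha u_\alpha-\partial_\alpha u_\alpha)$. Then $\mathbb E[\delta(u)F]=\mathbb E[u\cdot\nabla F]$. Meyer's inequality [21, Proposition 1.5.4] states that, for $1<p<\infty$ and with a constant independent of the dimension,
$$\|\delta(u)\|_{L^p}\le C_p\big\|\,|u|+|\nabla u|\,\big\|_{L^p}.\tag{15}$$
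The norms inside are Euclidean.

### 4.2 The Transfer Matrix

Set $\Omega=\mathcal Sm-K$ and $\Gamma=\mathcal S\rho$. The transfer matrix acts on $\mathcal B$ by
$$\mathrm{Trans}\,X=-i(\Omega X-X\Omega^*)-2\pi\rho\,\mathcal SX=i[K-\mathcal S\kappa,X]+\pi\{\Gamma,X\}-2\pi\rho\,\mathcal SX.\tag{16}$$
With a single type this is the operator of [1], apart from the second-order level shift $\mathcal S\kappa$. That shift need not be a scalar. For instance, it is not one in the $D_4$ example of [1] away from the band center.

**Lemma 3.** *The kernel of $\mathrm{Trans}$ is $\rho\mathcal A$, and this remains true if the sign of the commutator in (16) is reversed. If every sector is active, all eigenvalues of $\Omega$ have positive imaginary part.*

*Proof.* For $Y\in\mathcal B$, expanding the square gives
$$\operatorname{Re}\operatorname{tr}\big(Y^*\,\mathrm{Trans}(\rho Y)\big)=\pi\sum_a\big\|\rho^{1/2}[L_a,Y]\rho^{1/2}\big\|_2^2.\tag{17}$$
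So if $\rho Y$ is a zero mode, $Y$ commutes with each $L_a$. For such $Y$ we have $\mathrm{Trans}(\rho Y)=i\rho[K,Y]$, which proves the first claim.

Next, $\operatorname{Im}\Omega=\pi\Gamma\ge0$. A real eigenvalue would have an eigenvector $v$ in some $\mathcal V_r$ with $v^*\Gamma v=0$. Then every $L_av$ vanishes and $v$ is an eigenvector of $K$, so $v$ spans an inactive sector. ∎

For the rest of this section every sector is active. Let $M(e)=(e-\Omega)^{-1}$. The resolvent identity and contour integration give
$$\operatorname{Im}M=\pi M\Gamma M^*=\pi M^*\Gamma M,\qquad\int\operatorname{Im}M\,de=\pi,\qquad\int MYM\,de=0,\tag{18}$$
$$\Omega J-J\Omega^*=2\pi iY\qquad\text{for }J=\int MYM^*\,de.\tag{19}$$

We work at $\eta=S/n$, letting $n\to\infty$ first and $S\to\infty$ afterwards. Write $Y\prec S^{-a}$ if for each $p$ there is a $C_p$ with
$$\limsup_n\|Y\|_{L^p}\le C_pS^{-a}\qquad\text{for all }S\ge1.$$
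This relation respects products. If $Y$ does not depend on $S$ and $a>0$, it implies $Y\to0$ in every $L^p$.

**Lemma 4.** *For every decaying test function $A$,*
$$g(i\eta)-m\prec S^{-1},\qquad\langle AG(i\eta)\rangle-\rho\int AM\,de\prec S^{-1}.$$
*For fixed $z$ with $\operatorname{Im}z>0$, whether or not the sectors are active, $g(z)\to m$ and $\langle AG(z)\rangle\to\rho\int A(e)M(e-z)\,de$ in every $L^p$. The moments of $g(z)$ are then bounded locally uniformly in $z$ and in the data.*

The proof is in Appendix A. In particular, $\eta n^{-1}\|G(i\eta)\|_2^2\prec1$.

### 4.3 Equidistribution of Eigenstates

Let $\Sigma=G_1BG_2$, where $G_k=G(z_k)$ and $B$ is a test function. Let $m_k$ be $m$ or $m^*$ according to the sign of $\operatorname{Im}z_k$, and define $M_k$ likewise. Put
$$\Delta_\Sigma=V\Sigma+(\mathcal Sg_1)\Sigma+(\mathcal S\langle\Sigma\rangle)G_2.$$
The identity $(H-z_1)\Sigma=BG_2$ becomes
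$$(D+K-z_1-\mathcal Sm_1)\Sigma=(B+\mathcal S\langle\Sigma\rangle)G_2+\mathcal S(g_1-m_1)\,\Sigma-\Delta_\Sigma.\tag{20}$$

To bound the last term, take $u_\alpha=n^{-1}\operatorname{Tr}(AV_\alpha\Sigma)$ for a test function $A$. We have $\partial_\alpha\Sigma=-G_1V_\alpha\Sigma-\Sigma V_\alpha G_2$. By (12), $\delta(u)$ equals $n^{-1}\operatorname{Tr}A\Delta_\Sigma$ up to two terms containing $\mathcal S'$. Using (13), (15) and $\|\mathcal S'X\|_2\le C\|X\|_2$, we get
$$\|\langle A\Delta_\Sigma\rangle\|_{L^p}\le C_p\Big\|\,n^{-3/2}\|\Sigma\|_2+n^{-2}\big(\|G_1\|_2+\|G_2\|_2\big)\|\Sigma\|_2\Big\|_{L^p}.\tag{21}$$

Define the microcanonical average $\operatorname{av}(B)\in\mathcal A$ by
$$\operatorname{tr}\big(\rho\operatorname{av}(B)Y\big)=\frac1\pi\int\operatorname{tr}\big(B\,\rho\,(\operatorname{Im}M)\,Y\big)\,de\qquad\text{for all }Y\in\mathcal A.$$
It fixes the elements of $\mathcal A$ and commutes with taking adjoints.

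**Proposition 5.** *Suppose every sector is active, and let $Q=(nH-i)^{-1}$. For every test function $B$,*
$$\big\|Q\,(B-\operatorname{av}B)\,Q\big\|_1\to0\quad\text{in every }L^p.$$

*Proof.* Take $z_1,z_2\in\{\pm i\eta\}$, write $G=G(i\eta)$, and set
$$t(A,B)=\frac\eta n\operatorname{Tr}(AG_1BG_2),\qquad\Theta=\frac{\eta^3}n\|\Sigma\|_2^2=\frac\eta n\operatorname{Tr}\big(B^*(\operatorname{Im}G)B\operatorname{Im}G\big).$$
Say that $B$ has *order* $a$ if $t(A,B)\prec S^{-a}$ for all test functions $A$ and all four choices of signs. Then also $\Theta\prec S^{-a}$. By Cauchy–Schwarz, every $B$ has order $0$.

We claim that if $B$ has order $a\ge0$ and $\operatorname{av}A=0$, then
$$t(A,B)\prec S^{-1-a/2}.\tag{22}$$

Let $A$ be arbitrary for now. Multiply (20) by $\eta AM_1$, apply $\langle\cdot\rangle$, and put $X=\eta\langle\Sigma\rangle\prec S^{-a}$. The terms containing $z_1\Sigma$ and $BG_2$ tend to zero. The term containing $g_1-m_1$ is $\prec S^{-1-a}$. By (21), the term containing $\Delta_\Sigma$ is $\prec S^{-1-a/2}$. In the remaining term we expand $X$ in a basis and apply Lemma 4. Altogether,
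$$\eta\langle A\Sigma\rangle-\rho\int AM_1(\mathcal SX)M_2\,de\prec S^{-1-a/2}.\tag{23}$$

Use (23) first with $A=I$. If the signs agree, the integral vanishes by (18). Then $X\prec S^{-1-a/2}$, and (22) follows from (23).

If the signs differ, (19) gives $\mathrm{Trans}\,X\prec S^{-1-a/2}$, with the commutator reversed when $z_1=-i\eta$. By Lemma 3, $X=\rho Y$ up to an error of this size, for some random $Y\in\mathcal A$. Since $\mathcal S(\rho Y)=\Gamma Y$, equations (18) and (23) give
$$t(A,B)-\operatorname{tr}\big(\rho\operatorname{av}(A)Y\big)\prec S^{-1-a/2}.$$
This proves (22).

Now we may assume $\operatorname{av}B=0$. Exchanging the arguments of $t$ only exchanges the two signs. So (22) with $a=0$, and with the roles of $A$ and $B$ reversed, shows that $B$ has order $1$. A second use of (22), with $A=B^*$, gives $\Theta\prec S^{-3/2}$. Since $|Q|\le\eta|G|$,
$$\|QBQ\|_2^2\le S\,\Theta\prec S^{-1/2}.$$
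Hence $\|QBQ\|_2\to0$ in every $L^p$.

Finally, let $P_S$ be the spectral projection onto $|nH|\le S$. Its rank is at most $2\eta^2\|G\|_2^2\prec S$, and $\|(1-P_S)Q\|_2^2\le2n^{-2}\|G\|_2^2\prec S^{-1}$. Also $\|Q\|_2\prec1$, by Lemma 4 with $S=1$. Therefore
$$\|QBQ\|_1\le(\operatorname{rank}P_S)^{1/2}\|QBQ\|_2+\|(1-P_S)Q\|_2\,\|B\|\,\|Q\|_2\prec S^{-1/2}.$$
The left side does not depend on $S$, which finishes the proof. ∎

## 5 Loop Equations and Symmetry Restoration

### 5.1 Quick Review of Loop Equations

A Nevanlinna function is *particle-generated* if its representing measure is a locally finite sum of unit point masses. We extend it to the lower half-plane by reflection.

Bourgade and Huang [9, Theorem 1.5] prove the following for rational $\beta>0$. Let $\sigma$ be a random particle-generated function with all moments. Suppose that for all $p\ge0$ and all non-real $w,w_1,\dots,w_p$,
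$$\mathbb E\Big[\Big(\frac{2-\beta}\beta\sigma'(w)+\sigma(w)^2+1\Big)\prod_l\sigma(w_l)+\frac2\beta\sum_l\partial_{w_l}\frac{\sigma(w)-\sigma(w_l)}{w-w_l}\prod_{l'\ne l}\sigma(w_{l'})\Big]=0.\tag{24}$$
Then the poles of $\sigma$ form the $\mathrm{Sine}_\beta$ process.

We need two further facts from that paper. Solutions of (24) have sub-Gaussian values [9, Proposition 3.3]. Locally uniform limits of particle-generated functions are particle-generated, and their poles converge vaguely [9, Lemma 2.1].

### 5.2 The Equations for One Sector

We now prove Theorem 2(a). Restrict to sector $j$ and drop its label. For fixed non-real $w$, set $z=w/\Lambda$ and
$$\sigma(w)=\frac{\operatorname{tr}(g(z)-\kappa)}{\pi\varrho}=\sum_{\xi\in\Xi}\frac1{\xi-w}-\frac{\operatorname{tr}\kappa}{\pi\varrho}.$$
Lemma 4 and the resolvent identity show that $\sigma(w)$ is bounded in every $L^p$, locally uniformly in $w$. In this section, $\simeq$ means that the difference tends to zero in every $L^p$.

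At such points, $n^{-1}G(z)$ is $Q$ times a bounded function of $H$. By Proposition 5, a test function standing between two such factors in a trace can be replaced by its average.

Within one sector this average is a scalar, and for constant $B$ it is $\operatorname{tr}(\rho B)/\varrho$. If $B$ connects two inequivalent active sectors, we apply the proposition to their direct sum, and the average is zero by Schur's lemma.

Apply this rule to $G(z)-G(i\eta)=(z-i\eta)G(z)G(i\eta)$. It gives
$$\operatorname{tr}\langle AG(z)\rangle\simeq\operatorname{tr}\langle AG(i\eta)\rangle+\operatorname{av}(A)\operatorname{tr}\big(g(z)-g(i\eta)\big).$$
Now use Lemma 4 and let $S\to\infty$. Taking $A$ first constant and then decaying, we obtain
$$g(z)\simeq\kappa+\pi\rho\,\sigma(w),\qquad\langle AG(z)\rangle\simeq\rho\int A\big(\operatorname{Re}M+\sigma(w)\operatorname{Im}M\big)\,de.\tag{25}$$

Since the sector is active, $\operatorname{av}\Gamma>0$. We can therefore choose a continuous scalar function $\phi$ of compact support with $c=\operatorname{av}(\phi\Gamma)\ne0$. Let $u_\alpha=n^{-1}\operatorname{Tr}(\phi V_\alpha G)$, where $G=G(z)$. By (12),
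$$\delta(u)=\frac1n\operatorname{Tr}\phi\big[1-(D+K-z-\mathcal Sg)G\big]+\frac1{n^2}\operatorname{Tr}\big(\phi\,(\mathcal S'G)\,G\big).\tag{26}$$
We evaluate the terms of the identity $\mathbb E[\delta(u)F]=\mathbb E[u\cdot\nabla F]$ in turn.

**The quadratic term.** By (25), the first term of (26) is
$$\simeq\int\phi\operatorname{tr}\rho\Big[1-(e+K-\mathcal S\kappa-\pi\sigma\Gamma)(\operatorname{Re}M+\sigma\operatorname{Im}M)\Big]de.$$
This quadratic polynomial in $\sigma$ vanishes at $\sigma=\pm i$, by the definition of $M$. Reading off its leading coefficient, we find that it equals
$$\pi^2\varrho c\,(\sigma^2+1).\tag{27}$$

**The time-reversal term.** The second term of (26) is
$$n^{-2}\sum_{a,\mu}\theta_a\operatorname{Tr}\big(\phi L_aE_\mu G^TE_\mu L_aG\big).$$
Here $G^T$ is the resolvent of the conjugate sector, so the term is $\simeq0$ if $\varepsilon=0$. Otherwise $G^T=U^*GU$, and it is
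$$\simeq n^{-2}\operatorname{Tr}G^2\sum_{a,\mu}\theta_a\operatorname{av}(\phi L_aE_\mu U^*)\,\frac{\operatorname{tr}(E_\mu L_a\rho U)}\varrho.$$
We have $\sum_\mu E_\mu\operatorname{tr}(E_\mu X)=X^T$ and $\theta_a(L_a\rho U)^TU^*=\varepsilon\rho L_a$. The sum therefore equals $\varepsilon c/\varrho$. Since $\operatorname{Tr}G^2=\nu\Lambda^2\sigma'(w)$, in all three cases the term is
$$\simeq\pi^2\varrho c\,\frac\varepsilon\nu\,\sigma'(w).\tag{28}$$

**The derivative term.** Let $\tilde G$ be the resolvent of sector $k$ at $\tilde w/\Lambda_k$. Then
$$\partial_\alpha\sigma_k(\tilde w)=-\frac{\operatorname{Tr}(V_\alpha\tilde G^2)}{\pi n\varrho_k}.$$
Apply (14) with $X=G\phi$ and $Y=\tilde G^2$. If $k\ne j$, both terms of (14) connect inequivalent sectors, so
$$u\cdot\nabla\sigma_k(\tilde w)\simeq0.\tag{29}$$

If $k=j$, the first term of (14) produces $\operatorname{Tr}(G\tilde G^2)$ with the coefficient
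$$\sum_{a,\mu}\operatorname{av}(\phi E_\mu L_a)\,\frac{\operatorname{tr}(E_\mu^*L_a\rho)}\varrho=\frac c\varrho.$$
The conjugate term equals the first when $\varepsilon\ne0$, and is negligible when $\varepsilon=0$. Hence
$$u\cdot\nabla\sigma(\tilde w)\simeq-\frac{(1+\varepsilon^2)c}{\pi n^3\varrho^2}\operatorname{Tr}(G\tilde G^2)=-\pi^2\varrho c\,\frac{1+\varepsilon^2}{\nu^2}\,\partial_{\tilde w}\frac{\sigma(w)-\sigma(\tilde w)}{w-\tilde w}.\tag{30}$$

The details of the tunneling enter (27), (28) and (30) only through the common nonzero factor $\pi^2\varrho c$. Moreover,
$$\frac\varepsilon\nu=\frac{2-\beta}\beta,\qquad\frac{1+\varepsilon^2}{\nu^2}=\frac2\beta.$$
Taking $F=\prod_l\sigma(w_l)$, we conclude that (24) holds up to $o(1)$. By (29), it still holds if the expression inside the expectation is multiplied by any polynomial in values of the $\sigma_k$ with $k\ne j$.

### 5.3 Independence of the Sectors

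The moment bounds make $(\sigma_1,\dots,\sigma_k)$ tight for locally uniform convergence. Take a subsequential limit. By uniform integrability, each limiting $\sigma_j$ satisfies (24) exactly, with any such polynomial inserted. In particular, its poles $\Xi_j$ form $\mathrm{Sine}_{\beta_j}$.

Let $F$ be a polynomial in values of the other $\sigma_k$, with $\mathbb E|F|^2>0$. By reflection, $|F|^2$ is such a polynomial too. So $\sigma_j$ also satisfies (24) under the probability measure with density $|F|^2/\mathbb E|F|^2$. The uniqueness theorem gives, for every bounded measurable $f$,
$$\mathbb E\big[(f(\Xi_j)-\mathbb Ef(\Xi_j))\,|F|^2\big]=0.$$

By polarization, $|F|^2$ can be replaced by any polynomial in those values. The values are sub-Gaussian, so summing a power series extends the identity to the exponentials that define their characteristic function. Thus $\Xi_j$ is independent of $(\sigma_k)_{k\ne j}$. This holds for every $j$ and identifies every subsequential limit, which proves Theorem 2(a). ∎

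## 6 The Ramp

The same identities describe times comparable to the tunneling time. For sectors $j$ and $k$, form the transfer matrix of their direct sum and restrict it to the elements of $\mathcal B$ that map $k$ to $j$. Call this restriction $\mathrm{Trans}^1_{jk}$. Let $\mathrm{Trans}^\lambda_{jk}$ be the same operator with the last term of (16) multiplied by $\lambda$. Put
$$\mathcal E_{jk}(T)=\operatorname{tr}e^{-T\,\mathrm{Trans}^1_{jk}}-\operatorname{tr}e^{-T\,\mathrm{Trans}^0_{jk}}.$$

**Theorem 6.** *Suppose that $n\to\infty$ and that (A) holds. Let $k^c$ be the conjugate of sector $k$. For fixed $z,z'$ in the upper half-plane, the Hermitian covariance over the tunneling amplitudes satisfies*
$$\operatorname{Cov}\big(\operatorname{Tr}G_j(z),\operatorname{Tr}G_k(z')\big)\longrightarrow\int_0^\infty T\,e^{i(z-\bar z')T}\big(\mathcal E_{jk}(T)+\mathcal E_{jk^c}(T)\big)\,dT.$$

The right side is the Laplace transform of an enhanced ramp. For GUE couplings, $\mathcal E_{jk^c}=0$. The first trace in $\mathcal E_{jk}$ is the enhancement of [1], with the level shift included. The second removes the histories without any jump, since we do not average over the single-vacuum levels here.

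*Proof.* Let $G_k^\lambda$ be built from $\lambda W_a+\sqrt{1-\lambda^2}\,W_a'$, where the $W_a'$ are independent copies of the $W_a$. The Gaussian covariance identity expresses the covariance as
$$\partial_z\partial_{\bar z'}\int_0^1\mathbb E\sum_\alpha\operatorname{Tr}\big(V_\alpha G_j(z)\big)\operatorname{Tr}\big(V_\alpha G_k^\lambda(\bar z')\big)\,d\lambda.$$

The direct sum of these two blocks is a model of the form (11), whose transfer matrix restricts to $\mathrm{Trans}^\lambda_{jk}$. Put $\omega=z-\bar z'$. By (17), $\mathrm{Trans}_{jk}^\lambda-i\omega$ is invertible. At fixed $z,z'$ the error (21) is $O(1/n)$. So (20), Lemma 4 and the analog of (19) give, for constant $B$,
$$\langle G_jBG_k^\lambda\rangle\to(\mathrm{Trans}^\lambda_{jk}-i\omega)^{-1}2\pi\rho B\qquad\text{in }L^1.$$

The first term of (14) therefore tends to
$$\operatorname{tr}\big[(\mathrm{Trans}^\lambda_{jk}-i\omega)^{-1}2\pi\rho\mathcal S\big]=\int_0^\infty\frac{e^{i\omega T}}T\,\partial_\lambda\operatorname{tr}e^{-T\,\mathrm{Trans}^\lambda_{jk}}\,dT,$$
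where $\mathcal S$ is taken at $\lambda=1$. The conjugate term gives the same expression with $k^c$. The expectations are holomorphic in $z,\bar z'$ and locally bounded, uniformly in $\lambda$. We may thus integrate the limits over $\lambda$ and differentiate them, which gives the theorem. ∎

## 7 Discussion

In these models one ratio decides whether the spectrum remembers that the symmetry is broken. Once the tunneling rate exceeds the level spacing by a diverging factor, the active sectors obey Dyson's threefold way and, apart from exact degeneracies, become independent. This happens even if a single vacuum has Poissonian or equally spaced levels. At finite ratio, the exact solution shows that the correlations persist and that they can either raise or lower the SFF.

Several questions remain. Our closed form requires all-to-all complex tunneling, so it does not give the finite-$n$ crossover for broken time reversal asked about in [1]. We also keep the dimension of the order parameter space fixed. Letting it grow is necessary for a treatment of Goldstone modes in extended systems.

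## A Appendix: The Local Law

We prove Lemma 4. Let $z=i\eta$ with $1/n\le\eta\le1$, and let $|\cdot|$ be the maximum norm in a fixed basis of $\mathcal B$. Put $\Delta=VG+(\mathcal Sg)G$, so that
$$(D+K-z-\mathcal Sg)G=1-\Delta.\tag{31}$$

**The error term.** For a deterministic operator $A$ of bounded norm, take $u_\alpha=n^{-1}\operatorname{Tr}(AV_\alpha G)$. By (12) and (13),
$$|u|\le\frac{C|g|^{1/2}}{n\eta^{1/2}},\qquad|\nabla g|\le\frac{C|g|^{1/2}}{n\eta^{3/2}},\qquad|\nabla u|+\Big|\delta(u)-\frac1n\operatorname{Tr}A\Delta\Big|\le\frac{C|g|}{n\eta}.$$
Let $\psi(g)$ be a smooth compactly supported cutoff, equal to $1$ on $|g-m|\le1$. Since $\psi\,\delta(u)=\delta(\psi u)+u\cdot\nabla\psi$, inequality (15) yields
$$\big\|\mathbf 1_{|g-m|\le1}\langle A\Delta\rangle\big\|_{L^p}\le\frac{C_p}{n\eta}.\tag{32}$$

**A forbidden region.** By Lemma 3, there is a $c\in(0,\frac12)$ such that, for $|X-m|\le2c$, the spectrum of $z+\mathcal SX-K$ stays in a fixed compact subset of the upper half-plane. Thus
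$$M_X(e)=(e+K-z-\mathcal SX)^{-1}$$
is a decaying test function, holomorphic in $X$. By Vitali's theorem, (A) holds locally uniformly. Cauchy's formula then gives $\langle M_X\rangle\to m$, uniformly in $X$ and $\eta$.

The supremum of $|\langle AM_X\Delta\rangle|$ over $|X-m|\le c$ is at most a constant times its average over the torus of radius $2c$. So (32) applies to this supremum as well.

On $|g-m|\le c$, equation (31) reads $G=M_g-M_g\Delta$. For decaying $A$ we also have $\langle A(M_g-M_m)\rangle=O(|g-m|)$. Therefore
$$\mathbf 1_{|g-m|\le c}\Big(|g-m|+|\langle A(G-M_m)\rangle|\Big)\le o(1)+\mathcal R_\eta,\qquad\|\mathcal R_\eta\|_{L^p}\le\frac{C_p}{n\eta}.\tag{33}$$
The $o(1)$ is deterministic and uniform in $\eta$. In particular, for large $n$ and every $p$,
$$\mathbb P\big(c/4\le|g(i\eta)-m|\le c\big)\le C_p(n\eta)^{-p}.\tag{34}$$

**The initial scale.** At $z=i$, replace each $L_a$ by $\lambda L_a$ with $0\le\lambda\le1$. For small enough $c$, the matrix $i+\lambda^2\mathcal SX-K$ has imaginary part at least $1/2$. Hence (34) holds uniformly in $\lambda$.

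The function $\min(|g(i)-m|,c)$ is $C/n$-Lipschitz in $\gamma$. It is therefore within $c/8$ of its mean outside an event of probability $2e^{-n^2/C}$. The mean is continuous in $\lambda$ and is $o(1)$ at $\lambda=0$. By (34) it cannot equal $c/2$, so it is below $c/2$ at $\lambda=1$. Using (34) again,
$$\mathbb P\big(|g(i)-m|\ge c/4\big)\le C_pn^{-p}.\tag{35}$$

The function $(1+|g(i)|)^{1/2}$ is also $C/n$-Lipschitz, so $g(i)$ has bounded moments. For decaying $A$, so does $\langle AG(i)\rangle$, by Cauchy–Schwarz. This argument works at any fixed $z$ and does not use activity. With (33), it proves the second half of the lemma.

**Descent to the level spacing.** Let $Y(\eta)=1+|g(i\eta)|+|\langle AG(i\eta)\rangle|$. We have
$$|\partial_\eta g|+|\partial_\eta\langle AG\rangle|\le Cn^{-1}\|G\|_2^2\le C|g|/\eta.$$
Hence $Y(\eta')\le(\eta/\eta')^CY(\eta)$ for $\eta'\le\eta$. There is also a $\vartheta<1$ such that $|g(i\eta)-m|<c/4$ implies $|g(i\eta')-m|\le c$ for $\vartheta\eta\le\eta'\le\eta$.

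Fix $\eta=S/n$ and let $\eta_j=\min(1,\vartheta^{-j}\eta)$ for $j\ge0$, stopping when $1$ is reached. Let $F_j$ be the event that $j$ is the largest index with $|g(i\eta_j)-m|\ge c/4$.

If $\eta_j<1$, then $|g(i\eta_j)-m|\le c$ on $F_j$. So (34) and (35) give $\mathbb P(F_j)\le C_p(n\eta_j)^{-p}$ for every $p$. By (33) and the bounds at $z=i$, the variable $\mathbf 1_{F_j}Y(\eta_j)$ has bounded moments. Hölder's inequality now gives
$$\big\|\mathbf 1_{\cup_jF_j}Y(\eta)\big\|_{L^p}\le C_p\sum_j\Big(\frac{\eta_j}\eta\Big)^C(n\eta_j)^{-C-1}\le\frac{C_p}S.$$
Outside these events (33) applies, and $\langle AM_m\rangle\to\rho\int AM\,de$. This proves the first half of the lemma. ∎

## B Appendix: Moments of Ratios

We prove (6) for integer $p$. The eigenvalues $e_l$ of $D$ form a determinantal process with a projection kernel $\mathcal K$. For bounded real $\varphi\ge-1$,
$$\mathbb E\prod_l(1+\varphi(e_l))=\det(1+\mathcal K\varphi\mathcal K)\le\exp\mathbb E\sum_l\varphi(e_l).$$
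Choose
$$\varphi(e)=\Big|\frac{x-e}{y-e}\Big|^{2p}-1=2p\operatorname{Re}\frac{x-y}{y-e}+O(|y-e|^{-2}).$$
It then suffices to show that $\mu(z)=N^{-1}\mathbb E\operatorname{Tr}(H_0-z)^{-1}$ is bounded on $\operatorname{Im}z\ge c/N$.

Gaussian integration by parts and the variance bound for determinantal processes give
$$|\mu^2+z\mu+1|\le\operatorname{Var}\big(N^{-1}\operatorname{Tr}(H_0-z)^{-1}\big)\le\frac{\operatorname{Im}\mu}{N\operatorname{Im}z}\le C|\mu|.$$
So $|\mu|\ge1$ implies $|\mu+z|\le C+1$. This bounds $\mu$ for $|z|\le C+2$. On the connected remainder of the region it excludes $|\mu|=1$. Since $\mu$ vanishes at infinity, $|\mu|<1$ there. ∎

## References

1. M. Winer and B. Swingle, *Spontaneous symmetry breaking, spectral statistics, and the ramp*, arXiv:2106.07674.
2. M. Winer and B. Swingle, *Reappearance of thermalization dynamics in the late-time spectral form factor*, arXiv:2307.14415.
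3. F. J. Dyson, *A Brownian-motion model for the eigenvalues of a random matrix*, J. Math. Phys. 3 (1962).
4. K. Johansson, *Universality of the local spacing distribution in certain ensembles of Hermitian Wigner matrices*, Commun. Math. Phys. 215 (2001).
5. B. Landon, P. Sosoe and H.-T. Yau, *Fixed energy universality of Dyson Brownian motion*, Adv. Math. 346 (2019).
6. B. Stone, F. Yang and J. Yin, *A random matrix model towards the quantum chaos transition conjecture*, arXiv:2312.07297.
7. T. Krüger and Y. Nemish, *Mesoscopic spectral CLT for block correlated random matrices*, arXiv:2303.17020.
8. *Bulk universality for polynomials of Wigner matrices*, arXiv:2612.10014.
9. P. Bourgade and J. Huang, *Loop equations characterize random matrix statistics*, arXiv:2607.07617.
10. G. Cipolloni, L. Erdős and D. Schröder, *Eigenstate thermalization hypothesis for Wigner matrices*, Commun. Math. Phys. 388 (2021).
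11. B. D. Simons and B. L. Altshuler, *Universal velocity correlations in disordered and chaotic systems*, Phys. Rev. Lett. 70 (1993).
12. T. Dittrich, B. Mehlig, H. Schanz and U. Smilansky, *Universal spectral properties of spatially periodic quantum systems with chaotic classical dynamics*, Chaos Solitons Fractals 8 (1997).
13. P. Braun, F. Leyvraz and T. H. Seligman, *Correlations between spectra with different symmetry: any chance to be observed?*, arXiv:1101.5473.
14. E. Brézin and S. Hikami, *Spectral form factor in a random matrix theory*, Phys. Rev. E 55 (1997).
15. H. Kunz and B. Shapiro, *Transition from Poisson to Gaussian unitary statistics: the two-point correlation function*, Phys. Rev. E 58 (1998).
16. A. Borodin and I. Corwin, *Macdonald processes*, Probab. Theory Relat. Fields 158 (2014).
17. E. Strahov and Y. V. Fyodorov, *Universal results for correlations of characteristic polynomials: Riemann–Hilbert approach*, Commun. Math. Phys. 241 (2003).
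18. A. V. Andreev and B. L. Altshuler, *Spectral statistics beyond random matrix theory*, Phys. Rev. Lett. 75 (1995).
19. P. Bourgade, K. Mody and M. Pain, *Optimal local law and central limit theorem for β-ensembles*, Commun. Math. Phys. 390 (2022).
20. T. Leblé, *CLT for fluctuations of linear statistics in the Sine-beta process*, Int. Math. Res. Not. (2021).
21. D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed., Springer (2006).
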